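\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,float,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Acc}{\mathrm{Acc}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\allowdisplaybreaks[2]

\title{Optimal First-Order Complexity without Problem Constants\\
for Composite Convex--Concave Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
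\begin{document}
\maketitle\vspace{-2em}

\begin{abstract}
In this paper we show that the optimal first-order complexity of composite convex--concave minimax optimization can be attained without knowing any problem constant. We consider general nonlinear coupling, three separate smoothness constants, and two curvature parameters, either of which may be zero. We propose one deterministic method that finds a certified $\epsilon$-stationary point for every choice of these constants. Apart from an additive logarithm for the initial stepsize, its operation complexity is within an absolute factor of a lower bound for methods that know all five constants and the distance to the solution set, under a mild nondegeneracy condition. The best earlier parameter-free bound has a squared-logarithmic overhead and can be polynomially larger, while the earlier optimal method needs all five constants. Our main tool is an accelerated proximal method that searches an infinite list of subsolvers at a constant-factor cost.
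\end{abstract}

\noindent\textbf{Keywords:} Minimax optimization, parameter free, optimal complexity, accelerated proximal methods, accumulated regularization.\\

\noindent\textbf{Mathematics Subject Classification:} 90C47, 90C25, 90C60, 65K05.

\section{Introduction}
In this paper, we study the composite convex--concave problem
\begin{equation}\label{eq:prob}
\min_x\max_y\{H(x,y):=f(x,y)+p(x)-q(y)\}
\end{equation}
over Euclidean spaces, under the following assumptions.
\begin{assumption}\label{ass}
\begin{enumerate}[label=(\roman*)]
\item $p$ and $q$ are proper, closed, convex, and proximable. Their domains lie in closed convex sets $\cX$ and $\cY$, respectively, whose projections $\Pi_\cX$ and $\Pi_\cY$ can be evaluated.
\item On $\cX\times\cY$, the function $f$ is differentiable, $\mu_x$-strongly convex in $x$, and $\mu_y$-strongly concave in $y$, where $\mu_x,\mu_y\ge0$.
\item There are $L_x\ge\mu_x$, $L_y\ge\mu_y$, and $L_{xy}\ge0$, with $L:=L_x+L_y+L_{xy}>0$, such that on $\cX\times\cY$,
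\begin{align*}
\norm{\nabla_xf(x,y)-\nabla_xf(x',y')}&\le L_x\norm{x-x'}+L_{xy}\norm{y-y'},\\
\norm{\nabla_yf(x,y)-\nabla_yf(x',y')}&\le L_{xy}\norm{x-x'}+L_y\norm{y-y'}.
\end{align*}
\item The set $U^*$ of saddle points of~\eqref{eq:prob} is nonempty.
\end{enumerate}
\end{assumption}
Given an initial point $u^0\notin U^*$ and a tolerance $\epsilon>0$, we write throughout
\[
R=\dist(u^0,U^*),\qquad\delta=\frac\epsilon R,\qquad
M=\Bigl(L_{xy}^2+L_{xy}\sqrt{L_xL_y}\Bigr)^{1/2},\qquad\ell(\mu)=\log\Bigl(2+\frac\mu\delta\Bigr).
\]

Problem~\eqref{eq:prob} covers Lagrangians of linearly constrained convex programs, zero-sum games, and robust learning with convex losses. It is also the subproblem of proximal methods for nonconvex--concave optimization~\cite{lin2020,ke2026}. In these applications the five constants above are rarely available. The curvatures are especially troublesome, since no finite number of gradients can certify a positive lower bound on them.

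The complexity of~\eqref{eq:prob} with \emph{known} constants has been studied extensively. For strongly convex--strongly concave (SCSC) problems with one smoothness constant, the optimal coefficient of $\log(1/\epsilon)$ is $L/\sqrt{\mu_x\mu_y}$~\cite{lin2020,kovalev2022,zhang2022}. Wang and Li~\cite{wang2020} improved it for weak coupling. Very recently, Podlipnova et al.~\cite{podlipnova2026} proved, for $p=q=0$, that the optimal coefficient in terms of all five constants is
\begin{equation}\label{eq:tuned}
\sqrt{L_x/\mu_x}+\sqrt{L_y/\mu_y}+M/\sqrt{\mu_x\mu_y}.
\end{equation}
Their method uses the five constants to balance several nested levels of regularization.

Much less is known with \emph{unknown} constants. For convex minimization, Lan, Ouyang, and Zhang~\cite{lan2023} showed that optimal gradient-norm bounds need no prior knowledge. Problem~\eqref{eq:prob} can be treated as a monotone inclusion, for which anchored and parameter-free methods exist~\cite{diakonikolas2020,yoon2021}. Their bounds, however, only see $L$ and $\min\{\mu_x,\mu_y\}$. The closest work to ours is that of Ke, Mei, and Zhang~\cite{ke2026}. For $0<\mu_y\le\mu_x$, their tuned method needs $O((L/\sqrt{\mu_x\mu_y})\,\ell(\mu_y))$ evaluations, and their parameter-free method needs
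\begin{equation}\label{eq:kmz}
O\left(\frac{L}{\sqrt{\mu_x\mu_y}}\left(\log^2\Bigl(2+\frac L{\sqrt{\mu_x\mu_y}}\Bigr)+\ell(\mu_y)\right)\right).
\end{equation}
The squared logarithm counts the wrong guesses in a grid search, each of which may waste a complete solve. It dominates when $\mu_y$ is of order $\delta$, which is the regime that motivates their tuned bound. Moreover, the coefficient in~\eqref{eq:kmz} can be the square of~\eqref{eq:tuned}. This leaves open whether ignorance of the constants has an inherent cost in minimax optimization.

We show that it does not. Define
\begin{equation}\label{eq:C}
\cC(\mu_x,\mu_y)=\sqrt{\frac{L_x}{\mu_x+\delta}}\,\ell(\mu_x)+\sqrt{\frac{L_y}{\mu_y+\delta}}\,\ell(\mu_y)
+\frac{M\,\ell(\min\{\mu_x,\mu_y\})}{\sqrt{(\mu_x+\delta)(\mu_y+\delta)}}.
\end{equation}
Our contributions are as follows.
\begin{itemize}
\item We propose a method that finds a certified $\epsilon$-stationary point of~\eqref{eq:prob} within
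\[
O\bigl(1+\cC(\mu_x,\mu_y)+|\log(\bar\lambda/L)|\bigr)
\]
evaluations, where $1/\bar\lambda$ is an arbitrary initial stepsize (Theorem~\ref{thm:main}). It uses no function values and none of $L_x,L_y,L_{xy},\mu_x,\mu_y,R$. It treats the SCSC, strongly convex--concave, and convex--concave cases at once, and also adapts to an unknown error bound. The lower bound of~\cite{podlipnova2026} implies that~\eqref{eq:C} is optimal even when all constants are known (Theorem~\ref{thm:lower}). To the best of our knowledge, the bound~\eqref{eq:C} for composite problems is new for tuned methods as well.
\item We prove that an accelerated proximal method can select its own subsolver and proximal parameter at a constant-factor cost (Theorem~\ref{thm:acc}). A wrong guess wastes only one proximal step, and these steps become cheaper as the search proceeds. This also gives a short proof of the upper bound~\eqref{eq:tuned} that needs no smoothness constant (Theorem~\ref{thm:S}).
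\end{itemize}

Several ingredients come from earlier work. We use relative-error proximal steps~\cite{solodov1999}, their acceleration~\cite{guler1992,monteiro2013}, and accumulated regularization~\cite{allenzhu2018,lan2023}. The combination of these for SCSC problems, and trials with evaluation limits, follow~\cite{ke2026}. Nested acceleration over a decoupled solver appears in~\cite{wang2020}; see also~\cite{kovalev2022,podlipnova2026} for one-sided acceleration and~\cite{luo2026} for decoupling with relative errors. Proximal parameters were adapted to the behavior of a subsolver in~\cite{paquette2018,ivanova2021}. The new ingredients are the search with summable waste and its use for hidden curvature in Subsections~\ref{sec:W} and~\ref{sec:pf}. Our results concern the order of complexity. The absolute constants are very large, and we make no claim of practical efficiency.

Subsection~\ref{sec:not} fixes notation. Section~\ref{sec:sub} develops solvers for regularized subproblems, and Section~\ref{sec:main} presents the parameter-free method and the lower bound. All proofs are in Section~\ref{sec:proof}.

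\subsection{Notation and preliminaries}\label{sec:not}
We write $u=(x,y)$ and $s_+=\max\{s,0\}$. The symbols $O(\cdot)$, $\Omega(\cdot)$, and $\lesssim$ hide absolute constants only, and no algorithm uses these constants. An \emph{evaluation} is one call to $\nabla f$, $\prox_{\gamma p}$, $\prox_{\gamma q}$, $\Pi_\cX$, or $\Pi_\cY$, with any $\gamma>0$. Let $F=(\nabla_xf,-\nabla_yf)$ and $B=(\partial p,\partial q)$. Then $F$ is $L$-Lipschitz and $F+B$ is maximally monotone. The \emph{mirror} of a problem is obtained by exchanging the two blocks and negating the objective.

\begin{definition}
A point $u$ is an $\epsilon$-stationary point of~\eqref{eq:prob} if $\norm e\le\epsilon$ for some $e\in(F+B)(u)$.
\end{definition}

A \emph{regularization} $G$ of $H$ is obtained by adding finitely many terms $\frac\beta2\norm{x-c}^2$ to $p$ and $\frac\beta2\norm{y-c}^2$ to $q$, with $\beta>0$. The smooth part $f$ never changes, and each new proximal operator costs one evaluation. Let $\mu_x(G)$ be $\mu_x$ plus the coefficients $\beta$ added in $x$, and define $\mu_y(G)$ likewise. We use the notation
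\[
G[\beta,c](x,y)=G(x,y)-\tfrac\beta2\norm{y-c}^2,\qquad
H_{\lambda,c}(x,y)=H(x,y)+\tfrac\lambda2\norm{x-c_x}^2-\tfrac\lambda2\norm{y-c_y}^2.
\]
A \emph{pair} of $G$ is $(u,e)$ with $e_x\in\partial_xG(u)$ and $e_y\in\partial_y(-G)(u)$. A pair of one regularization is converted into a pair of any other by adding a known vector to $e$, without evaluations.

For $a,b>0$, let $\norm u_{a,b}=(a\norm x^2+b\norm y^2)^{1/2}$ and $\norm e^*_{a,b}=(\norm{e_x}^2/a+\norm{e_y}^2/b)^{1/2}$. An \emph{instance} is a triple $(G,a,b)$. It is \emph{valid} if $a\le\mu_x(G)$ and $b\le\mu_y(G)$. In that case $G$ has a unique saddle point $u_G$, and strong monotonicity gives
\begin{equation}\label{eq:sm}
\norm{u-u_G}_{a,b}\le\norm e^*_{a,b}\qquad\text{for every pair $(u,e)$ of $G$.}
\end{equation}

\begin{definition}
A \emph{certificate} for an instance $(G,a,b)$ from a point $\hat u$ is a pair $(u,e)$ of $G$ such that
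\begin{equation}\label{eq:cert}
\norm e^*_{a,b}\le\tfrac14\norm{u-\hat u}_{a,b}.
\end{equation}
\end{definition}
The point $\hat u$ need not be feasible. Condition~\eqref{eq:cert} is verifiable, and it remains true if $a$ is increased. For a valid instance,~\eqref{eq:sm} and the triangle inequality yield
\begin{equation}\label{eq:equiv}
\norm e^*_{a,b}\le\tfrac15\norm{\hat u-u_G}_{a,b}\quad\Longrightarrow\quad\eqref{eq:cert}\quad\Longrightarrow\quad
\norm e^*_{a,b}\le\tfrac13\norm{\hat u-u_G}_{a,b}.
\end{equation}

A \emph{solver} receives an instance and a point $\hat u$. It returns a certificate, reports failure, or runs forever. We write $\mathsf A^j$ for $j$ successive runs of a solver $\mathsf A$, each started at the preceding output. On a valid instance, the output of $\mathsf A^j$ satisfies
\begin{equation}\label{eq:boost}
\norm{u-u_G}_{a,b}\le\norm e^*_{a,b}\le3^{-j}\norm{\hat u-u_G}_{a,b}.
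\end{equation}
A run with \emph{limit} $N$ is stopped when it requests more than $N$ evaluations, those of nested solvers included. Every solver below makes an evaluation before it stops and only finitely many operations between evaluations. Hence a run with a limit is finite, even on an invalid instance.

\section{First-order methods for regularized minimax subproblems}\label{sec:sub}
In this section we construct solvers that know the numbers $a,b$ of the instance but no constant from Assumption~\ref{ass}. Their benchmark is
\[
\cK(a,b)=1+\sqrt{L_x/a}+\sqrt{L_y/b}+M/\sqrt{ab}.
\]

\subsection{An accelerated proximal method with a built-in search}\label{sec:acc}
Acceleration in $y$ reduces an instance $(G,a,b)$ to $O(n)$ instances with curvatures $(a,n^2b)$. With a total budget of order $Q$, each of these may therefore use $Q/n$ evaluations. If one is not solved within this limit, we keep the progress made so far and pass to another subsolver, with the same or a larger $n$.

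To make this precise, let $(n_i,\mathsf A_i)_{i\ge0}$ be a list in which the $\mathsf A_i$ are solvers and the $n_i$ are powers of two satisfying
\begin{equation}\label{eq:list}
1=n_0\le n_1\le\cdots,\qquad\textstyle\sum_{i\ge0}1/n_i\le2.
\end{equation}

\begin{algorithm}[H]
\caption{The solver $\Acc_y[(n_i,\mathsf A_i)_{i\ge0}]$}\label{alg:acc}
\begin{algorithmic}[1]
\REQUIRE Instance $(G,a,b)$ and a point $\hat u$.
\FOR{$Q=1,2,4,\ldots$}
\STATE Set $i=0$, $G_0=G$, and $u^0=\hat u$.
\FOR{$t=0,1,\ldots$}
\STATE Set $A=0$, $(x,y)=u^t$, and $v=y$.
\WHILE{$4^tbA<2^{18}$}
\STATE If $n_i>Q$, proceed to the next value of $Q$.
\STATE Set $\beta=n_i^2b$, let $\alpha>0$ solve $\beta\alpha^2=A+\alpha$, and set $c=(Ay+\alpha v)/(A+\alpha)$.
\STATE Run $\mathsf A_i$ on $(G_t[\beta,c],a,\beta)$ from $(x,c)$ with limit $Q/n_i$.
\STATE If no certificate is returned, increase $i$ by one. Otherwise, convert it into a pair $(u,r)$ of $G_t$, and set $(x,y)\leftarrow u$, $v\leftarrow v-\alpha r_y$, and $A\leftarrow A+\alpha$.
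\ENDWHILE
\STATE Convert $(u,r)$ into a pair of $G$ and return that pair if it satisfies~\eqref{eq:cert}. Otherwise, set $u^{t+1}=u$ and $G_{t+1}=G_t[3\cdot4^tb,y^{t+1}]$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call an iteration over $Q$ a \emph{pass}, an iteration over $t$ a \emph{round}, and a run in step~8 a \emph{trial}. The solver $\Acc_x$ is defined by mirroring. We abbreviate $\Acc_y[(2^i,\mathsf A)_{i\ge0}]$ as $\Acc_y[\mathsf A]$. The next theorem, proved in Subsection~\ref{pf:acc}, says that Algorithm~\ref{alg:acc} competes with the best entry of its list.

\begin{theorem}\label{thm:acc}
Suppose Assumption~\ref{ass} and~\eqref{eq:list} hold, and $(G,a,b)$ is valid. Let $j\ge0$ and $N\ge1$ be such that $\mathsf A_j$ returns a certificate within $N$ evaluations, from any point, on every valid instance $(G',a,n_j^2b)$ in which $G'$ is obtained by regularizing $G$ in $y$. Then Algorithm~\ref{alg:acc} returns a certificate within $2^{14}n_jN$ evaluations.
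\end{theorem}

\subsection{An optimal solver without knowledge of the smoothness constants}\label{sec:S}
We now build a solver from Algorithm~\ref{alg:acc} and a single proximal gradient step. Let $\tilde p$ denote $p$ together with the quadratic terms in $x$ of the regularization at hand. For fixed $\bar y\in\cY$, minimizing $f(\cdot,\bar y)+\tilde p$ is a problem of the same form whose second block has dimension zero. For such a one-block instance with curvature $a$, the solver $\mathsf P$ computes
\begin{equation}\label{eq:P}
\bar x=\Pi_\cX(\hat x),\quad x=\prox_{8\tilde p/a}\bigl(\bar x-\tfrac8a\nabla_xf(\bar x,\bar y)\bigr),\quad
e=\nabla_xf(x,\bar y)-\nabla_xf(\bar x,\bar y)-\tfrac a8(x-\bar x).
\end{equation}
It returns $(x,e)$ if this is a certificate, and reports failure otherwise. On the $y$-block it is defined by mirroring.

The decoupled solver $\mathsf D$ first projects $\hat u$ onto $\cX\times\cY$, obtaining $\bar u$. It runs $\Acc_x[\mathsf P]^2$ from $\bar x$ with $y=\bar y$ frozen, and $\Acc_y[\mathsf P]^2$ from $\bar y$ with $x=\bar x$ frozen. From their outputs $(x,r_x)$ and $(y,r_y)$, it forms the pair of $G$ given by
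\begin{equation}\label{eq:D}
u=(x,y),\qquad e=r+F(u)-\bigl(\nabla_xf(x,\bar y),-\nabla_yf(\bar x,y)\bigr).
\end{equation}
It returns this pair if~\eqref{eq:cert} holds, and reports failure otherwise. Finally, we set
\[
\mathsf S=\Acc_y[\Acc_x[\mathsf D]].
\]
The complexity of $\mathsf S$ is established in Subsection~\ref{pf:S}.

\begin{theorem}\label{thm:S}
Suppose Assumption~\ref{ass} holds. On every valid instance $(G,a,b)$, and from any point, $\mathsf S$ returns a certificate within $O(\cK(a,b))$ evaluations.
\end{theorem}

\subsection{A solver that exploits hidden curvature}\label{sec:W}
The solver $\mathsf S$ gains nothing when $\mu_x(G)$ is much larger than $a$. The following solver guesses that $\mu_x(G)\ge4^ia$. Its first loop makes the distance small in the norm associated with this guess. Its second loop makes the residual small in the original norm, where it can be checked without trusting the guess.

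\begin{algorithm}[H]
\caption{The solver $\mathsf V_i$}\label{alg:V}
\begin{algorithmic}[1]
\REQUIRE Instance $(G,a,b)$ and a point $\hat u$.
\STATE Set $a'=4^ia$, $u=\hat u$, and $G_0=G$.
\STATE For $t=i,i-1,\ldots,0$, replace $u$ by the output of $\mathsf S^4$ on $(G[4^tb,\hat y],a',4^tb)$ from $u$.
\STATE For $t=0,1,\ldots,i$, replace $u$ by the output of $\mathsf S^4$ on $(G_t,a',4^tb)$ from $u$, and then set $G_{t+1}=G_t[3\cdot4^tb,y]$.
\STATE Convert the last pair into a pair of $G$. Return it if~\eqref{eq:cert} holds, and report failure otherwise.
\end{algorithmic}
\end{algorithm}

The guess is found by Algorithm~\ref{alg:acc}. Let $n_i$ be the least power of two with $n_i\ge(i+1)^2$, so that~\eqref{eq:list} holds, and set
\[
\mathsf W=\Acc_y[(n_i,\mathsf V_i)_{i\ge0}].
\]
Whenever~\eqref{eq:P} is computed on the $x$-block with $x\ne\bar x$, we call $\norm{\nabla_xf(x,\bar y)-\nabla_xf(\bar x,\bar y)}/\norm{x-\bar x}$ an \emph{observed slope}. It never exceeds $L_x$. The following result is proved in Subsection~\ref{pf:W}.

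\begin{theorem}\label{thm:W}
Suppose Assumption~\ref{ass} holds and $(G,a,b)$ is valid. Let $\bar a=\mu_x(G)$, $g=\log_4(\bar a/a)$, and $0\le\Lambda\le L_x$. From any point, within
\begin{equation}\label{eq:W}
O\Bigl(\cK(\bar a,b)+g^3\bigl(1+\sqrt{\Lambda/\bar a}\bigr)\Bigr)
\end{equation}
evaluations, $\mathsf W$ returns a certificate or observes a slope greater than $\Lambda$.
\end{theorem}

\section{A parameter-free method for convex--concave minimax optimization}\label{sec:main}
\subsection{A proximal point method without knowledge of any constant}\label{sec:pf}
The second term in~\eqref{eq:W} is not negligible when the $x$-block is the bottleneck. To remove it we need a lower estimate $\hat\mu$ of $\mu_x$, and we obtain one from the budget. Suppose a budget $T$ would allow a tuned method to solve subproblems with regularization parameters $\lambda_1,\ldots,\lambda_k$. Then $\sum_i\sqrt{L_x/(\mu_x+\lambda_i)}\le T$, so every lower bound $\hat L$ on $L_x$ yields a lower bound on $\mu_x$. Moreover, by Theorem~\ref{thm:W}, a run of $\mathsf W$ can be unexpectedly slow only if it reveals a large slope.

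The next routine implements this idea. The quantities $T$, $\hat L$, $\hat\mu$ and the list $\mathcal L$ are shared by all its calls.

\begin{algorithm}[H]
\caption{A subproblem routine with a budget-based curvature estimate}\label{alg:call}
\begin{algorithmic}[1]
\REQUIRE $(G,\lambda,b)$ with $\mu_x(G)=\mu_x+\lambda$ and $\mu_y(G)\ge b$, and a point $u$.
\STATE Append $\lambda$ to $\mathcal L$.
\FOR{$N=1,2,4,\ldots$}
\STATE Set $\hat\mu=\min\bigl\{\mu\ge0:\sum_{\lambda'\in\mathcal L}(\hat L/(\mu+\lambda'))^{1/2}\le T\bigr\}$.
\STATE Run $\mathsf W$ on $(G,\hat\mu+\lambda,b)$ from $u$ with limit $N$. Replace $\hat L$ by the maximum of $\hat L$ and the slopes observed in this run. If a certificate is obtained, return it.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The outer method keeps a pair $(u,e)$ of $H$, a center $c$, and a parameter $\lambda$. The symbols
\begin{equation}\label{eq:rst}
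r=e+\lambda(u-c),\qquad\tau=\lambda\norm{u-c},\qquad
\sigma=\sqrt\lambda\,\norm r^*_{\hat\mu+\lambda,\lambda}=\Bigl(\tfrac\lambda{\hat\mu+\lambda}\norm{r_x}^2+\norm{r_y}^2\Bigr)^{1/2}
\end{equation}
always refer to their current values. To \emph{call} $(G,\lambda,b)$ means to run Algorithm~\ref{alg:call} from $u$ and replace $(u,e)$ by the output, converted into a pair of $H$.

\begin{algorithm}[H]
\caption{A proximal point method with budget $T$}\label{alg:run}
\begin{algorithmic}[1]
\REQUIRE $u^0\in\cX\times\cY$, $x'\in\cX\setminus\{x^0\}$, and $\bar\lambda,\epsilon,T>0$.
\STATE Set $\hat L=\norm{\nabla_xf(x',y^0)-\nabla_xf(u^0)}/\norm{x'-x^0}$, $\hat\mu=0$, $c=u^0$, and let $\mathcal L$ be empty.
\STATE For $\lambda=\bar\lambda,2\bar\lambda,\ldots$, compute $u=(I+\lambda^{-1}B)^{-1}(u^0-\lambda^{-1}F(u^0))$ until $\norm{F(u)-F(u^0)}\le\lambda\norm{u-u^0}/32$. Set $e=F(u)-F(u^0)-\lambda(u-u^0)$. Output $(u,e)$ and stop if $\norm e\le\epsilon$.
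\FOR{$k=0,1,\ldots$}
\STATE While $\sigma>\tau/32$ and $\sigma+\tau>\epsilon/2$, call $(H_{\lambda,c},\lambda,\lambda)$.
\STATE If $\sigma+\tau\le\epsilon/2$, set $G_0=H_{\lambda,c}$ and go to step~8.
\STATE Set $\tau_k=\tau$ and $c\leftarrow u-(r_x/(\hat\mu+\lambda),r_y/\lambda)$. If $k\ge1$ and $\tau_k>\tau_{k-1}/2$, halve $\lambda$.
\ENDFOR
\FOR{$t=0,1,\ldots$}
\STATE Call $(G_t,\lambda,4^t\lambda)$ four times. Output $(u,e)$ and stop if $\norm e\le\epsilon$. Otherwise, set $G_{t+1}=G_t[3\cdot4^t\lambda,y]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

It remains to find the budget and the block with the larger curvature.

\begin{algorithm}[H]
\caption{A parameter-free method for convex--concave minimax optimization}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $u^0,u'\in\cX\times\cY$ with $x'\ne x^0$ and $y'\ne y^0$, and $\bar\lambda,\epsilon>0$.
\FOR{$T=1,2,4,\ldots$}
\STATE Run Algorithm~\ref{alg:run} with budget $T$ and limit $T$, first on~\eqref{eq:prob} and then on its mirror. Stop at the first output.
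\ENDFOR
\end{algorithmic}
\end{algorithm}

The following is our main result. Its proof is given in Subsection~\ref{pf:main}.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds.
\begin{enumerate}[label=(\roman*)]
\item Algorithm~\ref{alg:main} outputs $(u,e)$ with $e\in(F+B)(u)$ and $\norm e\le\epsilon$. Its total number of evaluations is
\[
O\bigl(1+\cC(\mu_x,\mu_y)+|\log(\bar\lambda/L)|\bigr).
\]
\item Suppose in addition that, for some $0<\nu\le\min\{\bar\lambda,L\}$,
\begin{equation}\label{eq:eb}
\nu\dist(u,U^*)\le\norm e\qquad\text{whenever $e\in(F+B)(u)$ and $\norm{u-u^0}\le2R$.}
\end{equation}
Then the same bound holds with $\cC(\max\{\mu_x,\nu\},\max\{\mu_y,\nu\})$ in place of $\cC(\mu_x,\mu_y)$.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}[label=(\roman*)]
\item Let $0<\mu_y\le\mu_x$, and take for $\bar\lambda$ the quotient in step~1 of Algorithm~\ref{alg:run}, which lies in $[\mu_x,L]$. Since $\ell(\mu_x)\le\ell(\mu_y)+\log(\mu_x/\mu_y)$, the bound is $O((L/\sqrt{\mu_x\mu_y})\,\ell(\mu_y))$. This is~\eqref{eq:kmz} without the squared logarithm. If $\mu_x=\mu_y\ge L_{xy}$, the coefficient improves further to $\sqrt{L/\mu_y}$.
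\item For $\mu_x=\mu_y=0$, one has $\cC=O(\sqrt{(L_x+L_y)R/\epsilon}+MR/\epsilon)$. The anchored method of~\cite{yoon2021} has the bound $O(LR/\epsilon)$.
\item Condition~\eqref{eq:eb} holds for some $\nu>0$ whenever $F+B$ is polyhedral~\cite{robinson1981}. Thus the method converges linearly on solvable linear and convex quadratic programs.
\item Unlike~\cite{ke2026}, we use projections onto $\cX$ and $\cY$. They are trivial if Assumption~\ref{ass} holds on the whole space, and they are the proximal operators if $p$ and $q$ are the indicators of $\cX$ and $\cY$.
\end{enumerate}
\end{remark}

\subsection{A matching lower bound}\label{sec:lower}
In Subsection~\ref{pf:lower} we derive the following theorem from the distance lower bound of~\cite{podlipnova2026}.

\begin{theorem}\label{thm:lower}
Fix $R,\epsilon>0$ and the constants in Assumption~\ref{ass}, with the blocks labeled so that $\mu_y\le\mu_x$. Consider a deterministic method that may depend on all these numbers and accesses $f$ through $\nabla f$. Suppose it finds an $\epsilon$-stationary point of every such problem with $\dist(u^0,U^*)\le R$, in every dimension, using at most $N$ gradients. If $L_x\ge8(\mu_x+\delta)$, then $N=\Omega(\cC(\mu_x,\mu_y))$. In all cases, $N+\ell(\mu_x)=\Omega(\cC(\mu_x,\mu_y))$.
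\end{theorem}

Some restriction on the first statement is necessary: if $L_x=\mu_x>0$, $L_y=\mu_y>0$, and $L_{xy}=0$, one gradient determines $\nabla f$.

\section{Proof of the main results}\label{sec:proof}
This section proves Theorems~\ref{thm:acc}--\ref{thm:lower} in order. Assumption~\ref{ass} is in force throughout.

\subsection{Proof of the main result in Subsection~\ref{sec:acc}}\label{pf:acc}
We begin with a lemma on accumulated regularization in one block. It will be used three times.

\begin{lemma}\label{lem:ar}
Let $(G,a,b)$ be valid. Given points $u^0,\ldots,u^{t+1}$, set $G_0=G$, $G_{s+1}=G_s[3\cdot4^sb,y^{s+1}]$, and $d_s=\norm{u^s-u_{G_s}}_{a,4^sb}$. Suppose that $(u^{t+1},r)$ is a pair of $G_t$ and
\[
\norm{u^{s+1}-u_{G_s}}_{a,4^sb}\le d_s/64\quad(0\le s\le t),\qquad\norm r^*_{a,4^tb}\le d_t/64.
\]
Then the corresponding pair $(u^{t+1},e)$ of $G$ satisfies $\norm e^*_{a,b}\le\norm e^*_{4^{-t}a,b}\le d_0/6$.
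\end{lemma}
\begin{proof}
By rescaling the blocks, we may assume $a=b=1$. Each $(G_s,1,4^s)$ is valid. The point $u_{G_s}$ forms a pair of $G_{s+1}$ with the residual $(0,3\cdot4^s(y_{G_s}-y^{s+1}))$, whose norm $\norm\cdot^*_{1,4^{s+1}}$ is at most $\frac32d_s/64$. Using~\eqref{eq:sm}, we obtain
\[
d_{s+1}\le\norm{u^{s+1}-u_{G_s}}_{1,4^{s+1}}+\norm{u_{G_s}-u_{G_{s+1}}}_{1,4^{s+1}}\le\Bigl(2+\frac32\Bigr)\frac{d_s}{64}\le\frac{d_s}{16}.
\]
Hence $d_s\le16^{-s}d_0$, and also $2^s\norm{y^{s+1}-y^s}\le\frac{65}{64}d_s$. One has $e_x=r_x$ and
\[
r_y-e_y=\sum_{s=1}^t3\cdot4^{s-1}(y^{t+1}-y^s)=\sum_{s=1}^t(4^s-1)(y^{s+1}-y^s).
\]
It follows that
\[
\norm e^*_{4^{-t},1}\le2^t\norm r^*_{1,4^t}+\frac{65}{64}\sum_{s\ge1}8^{-s}d_0\le\Bigl(\frac1{64}+\frac{65}{448}\Bigr)d_0\le\frac{d_0}6.\qedhere
\]
\end{proof}

The next lemma shows that a round makes the same progress however the index $i$ changes during it.

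\begin{lemma}\label{lem:round}
Let $(G,a,b)$ be valid, and consider a completed round $t$ of Algorithm~\ref{alg:acc} that starts with $n_i\ge2^t$. Let $(u,r)$ and $\beta$ be its final values, and $d_t=\norm{u^t-u_{G_t}}_{a,4^tb}$. Then
\[
\norm{u-u_{G_t}}_{a,4^tb}\le d_t/64,\qquad\norm r^*_{a,\beta}\le d_t/64.
\]
\end{lemma}
\begin{proof}
The round is invariant under rescaling the blocks, so we may assume $a=4^tb=1$. Write $z^*=(x^*,y^*)=u_{G_t}$. Unsuccessful trials change only $i$. Number the successful ones by $k=0,1,\ldots$. Let $z^k=(x^k,y^k)$, $v^k$, $A_k$ be the state before trial $k$, let $\beta_k,\alpha_k,c^k$ be its parameters, and let $(z^{k+1},r^{k+1})$ be the resulting pair of $G_t$. Then $1\le\beta_0\le\beta_1\le\cdots$, $A_1=1/\beta_0\le1$, and
\begin{equation}\label{eq:A}
\sqrt{A_{k+1}}=\frac1{2\sqrt{\beta_k}}+\sqrt{A_k+\frac1{4\beta_k}}.
\end{equation}
For $k\ge1$ we have $1/\beta_k\le A_1\le A_k$, so $A_{k+1}\le3A_k$. The certificate of trial $k$ reads
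\begin{equation}\label{eq:w}
\norm{r_x^{k+1}}^2+\frac{\norm{r_y^{k+1}+\beta_k(y^{k+1}-c^k)}^2}{\beta_k}\le\frac{w_k^2}{16},\qquad
w_k^2:=\norm{x^{k+1}-x^k}^2+\beta_k\norm{y^{k+1}-c^k}^2.
\end{equation}

Let $(z,r)$ and $(z',r')$ be any pairs of $G_t$. Bounding $G_t(x',y)$ from below by strong convexity and from above by strong concavity gives
\begin{equation}\label{eq:two}
\begin{aligned}
G_t(z)-G_t(z')&\le\ip{r_y'}{y'-y}-\ip{r_x}{x'-x}-\tfrac12\norm{z'-z}^2\\
&\le\ip{r_y'}{y'-y}+\norm{r_x}^2-\tfrac14\norm{z'-z}^2.
\end{aligned}
\end{equation}
For $k\ge1$, set $\phi_k=G_t(z^*)-G_t(z^k)+\norm{r_x^k}^2$. Taking $(z',r')=(z^*,0)$ in~\eqref{eq:two} yields $\phi_k\ge\frac14\norm{z^k-z^*}^2$. Define $E_k=A_k\phi_k+\frac12\norm{v^k-y^*}^2$, where the first term is absent for $k=0$.

We apply~\eqref{eq:two} twice with $z'=z^{k+1}$. We use its second bound for $z=z^k$ with weight $A_k$, which is omitted when $k=0$, and its first bound for $z=z^*$ with weight $\alpha_k$. By the definition of $c^k$,
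\[
A_{k+1}\phi_{k+1}-A_k\phi_k\le A_{k+1}\bigl(\norm{r_x^{k+1}}^2+\ip{r_y^{k+1}}{y^{k+1}-c^k}\bigr)+\alpha_k\ip{r_y^{k+1}}{v^k-y^*}-X_k,
\]
where $X_k=\frac{A_k}4\norm{x^{k+1}-x^k}^2+\frac{\alpha_k}2\norm{x^{k+1}-x^*}^2$. Using $v^{k+1}=v^k-\alpha_kr_y^{k+1}$ and $\alpha_k^2=A_{k+1}/\beta_k$, and then~\eqref{eq:w}, we obtain
\begin{align*}
E_{k+1}-E_k&\le A_{k+1}\Bigl(\norm{r_x^{k+1}}^2+\frac{\norm{r_y^{k+1}+\beta_k(y^{k+1}-c^k)}^2}{2\beta_k}-\frac{\beta_k}2\norm{y^{k+1}-c^k}^2\Bigr)-X_k\\
&\le A_{k+1}\Bigl(\frac{w_k^2}{16}-\frac{\beta_k}2\norm{y^{k+1}-c^k}^2\Bigr)-X_k.
\end{align*}
For $k\ge1$ one has $X_k\ge\frac{A_{k+1}}{12}\norm{x^{k+1}-x^k}^2$, while $X_0\ge\frac{A_1}4\norm{x^1-x^0}^2-\frac12\norm{x^0-x^*}^2$. Thus $E_{k+1}-E_k\le-A_{k+1}w_k^2/48$, with the additional term $\frac12\norm{x^0-x^*}^2$ on the right when $k=0$. Summing gives
\[
E_{k+1}+A_{k+1}w_k^2/48\le d_t^2/2.
\]
Consequently $\norm{z^{k+1}-z^*}^2\le2d_t^2/A_{k+1}$ and $w_k^2\le24d_t^2/A_{k+1}$. In addition,~\eqref{eq:w} implies $\norm{r^{k+1}}^*_{1,\beta_k}\le\frac54w_k$. At the last trial $A_{k+1}\ge2^{18}$, and both conclusions follow.
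\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
Fix a pass. We first show that every round $t$ starts with $n_i\ge2^t$. This is true for $t=0$. Suppose it is true through a completed round $t$. If $n_i=2^t$ at the end of that round, then $\beta=4^tb$. Lemmas~\ref{lem:ar} and~\ref{lem:round} then give $\norm e^*_{a,b}\le\norm{\hat u-u_G}_{a,b}/6$ for the pair in step~11, so the algorithm returns by~\eqref{eq:equiv}. Otherwise $n_i\ge2^{t+1}$, which completes the induction.

Each index $i$ has at most one unsuccessful trial in the pass. By~\eqref{eq:list}, these trials use at most $2Q$ evaluations. By~\eqref{eq:A}, a successful trial increases $\sqrt{bA}$ by at least $1/(2n_i)$. Before the last successful trial of round $t$ one has $\sqrt{bA}<2^{9-t}$, and that trial has $1/n_i\le2^{-t}$. Hence the successful trials of round $t$ use at most $(2^{10}+1)2^{-t}Q$ evaluations, and the pass uses at most $2052Q$.

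Now consider the first value $Q\ge n_jN$. Trials with index $j$ always succeed, so $i\le j$ and $n_i\le Q$ throughout this pass. It is never abandoned and has at most $1+\log_2n_j$ rounds, so it returns a certificate. Since $Q<2n_jN$, all passes together use at most $2\cdot2052Q\le2^{14}n_jN$ evaluations.
\end{proof}

\subsection{Proof of the main result in Subsection~\ref{sec:S}}\label{pf:S}
\begin{proof}[Proof of Theorem~\ref{thm:S}]
For a valid instance, write $s_x=\sqrt{L_x/a}$, $s_y=\sqrt{L_y/b}$, and $\gamma=L_{xy}/\sqrt{ab}$.

In~\eqref{eq:P} one has $\norm e\le(L_x+a/8)\norm{x-\bar x}$ and $\norm{x-\bar x}\le\norm{x-\hat x}$. Thus $\mathsf P$ returns a certificate in four evaluations whenever $a\ge8L_x$. By Theorem~\ref{thm:acc}, $\Acc_x[\mathsf P]$ needs $O(1+s_x)$ evaluations, and likewise $\Acc_y[\mathsf P]$ needs $O(1+s_y)$.

Next consider $\mathsf D$. By~\eqref{eq:boost} with $j=2$, the residual of each block is at most $1/9$ of the initial distance to its one-block solution, and its displacement is at least $8/9$ of that distance. Hence $\norm r^*_{a,b}\le\frac18\norm{u-\bar u}_{a,b}$. Assumption~\ref{ass}(iii) and~\eqref{eq:D} now give
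\[
\norm e^*_{a,b}\le(\tfrac18+\gamma)\norm{u-\bar u}_{a,b}\le(\tfrac18+\gamma)\norm{u-\hat u}_{a,b}.
\]
So $\mathsf D$ returns a certificate within $O(1+s_x+s_y)$ evaluations whenever $\gamma\le1/8$.

Replacing $a$ by $n^2a$ divides $s_x$ and $\gamma$ by $n$. We apply Theorem~\ref{thm:acc} with the least power of two $n\ge\max\{1,8\gamma\}$. It shows that $\Acc_x[\mathsf D]$ needs $O(s_x+(1+\gamma)(1+s_y))$ evaluations on every valid instance. Replacing $b$ by $n^2b$ divides $s_y$ and $\gamma$ by $n$. By Theorem~\ref{thm:acc} again, for every $n\in\{1,2,4,\ldots\}$, the cost of $\mathsf S$ is of order at most
\[
n\Bigl(s_x+\Bigl(1+\frac\gamma n\Bigr)\Bigl(1+\frac{s_y}n\Bigr)\Bigr)=n(1+s_x)+\gamma+s_y+\frac{\gamma s_y}n.
\]
Choose the least such $n$ with $n^2\ge\gamma s_y/(1+s_x)$. Since $\sqrt{\gamma s_y}\le\gamma+s_y$, the last expression is $O(1+s_x+s_y+\gamma+\sqrt{\gamma s_xs_y})=O(\cK(a,b))$.
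\end{proof}

\subsection{Proof of the main result in Subsection~\ref{sec:W}}\label{pf:W}
We first analyze Algorithm~\ref{alg:V} when its guess is correct.

\begin{lemma}\label{lem:V}
Let $a'=4^ia$ and suppose $(G,a',b)$ is valid. Then $\mathsf V_i$ returns a certificate for $(G,a,b)$ within
\[
O\bigl((i+1)(1+\sqrt{L_x/a'})+\sqrt{L_y/b}+M/\sqrt{a'b}\bigr)
\]
evaluations.
\end{lemma}
\begin{proof}
All instances passed to $\mathsf S$ are valid. By Theorem~\ref{thm:S}, the cost is $O(\sum_{t=0}^i\cK(a',4^tb))$, which has the stated order.

Let $D=\norm{\hat u-u_G}_{a,b}$ and $\norm\cdot_t=\norm\cdot_{a',4^tb}$, and let $z_t$ be the saddle point of $G[4^tb,\hat y]$. The point $u_G$ forms a pair of this function with the residual $(0,4^tb(y_G-\hat y))$. Hence $\norm{z_t-u_G}_t\le2^tD$ by~\eqref{eq:sm}. We claim that $\norm{u-u_G}_t\le3\cdot2^tD$ before iteration $t$ of step~2. For $t=i$ the left side equals $2^iD$. If the claim holds at $t$, then $\norm{u-z_t}_t\le4\cdot2^tD$, and by~\eqref{eq:boost} the new point satisfies
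\[
\norm{u-u_G}_t\le(1+\tfrac4{81})2^tD\le\tfrac{17}{16}2^tD.
\]
This implies the claim at $t-1$. It also shows that step~3 starts with $\norm{u-u_G}_{a',b}\le\frac{17}{16}D$. By~\eqref{eq:boost}, Lemma~\ref{lem:ar} applies to step~3 with the instance $(G,a',b)$ and $t=i$. It yields $\norm e^*_{a,b}\le\frac{17}{96}D\le D/5$, so~\eqref{eq:cert} holds by~\eqref{eq:equiv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:W}]
Let $i=\lfloor g\rfloor$, so that $\bar a/4<4^ia\le\bar a$. Regularizing in $y$ does not change $\mu_x(G)$. By Theorem~\ref{thm:acc} and Lemma~\ref{lem:V}, the latter applied with $n_i^2b$ in place of $b$, the cost of $\mathsf W$ is
\[
O\bigl(n_i(i+1)(1+\sqrt{L_x/\bar a})+\sqrt{L_y/b}+M/\sqrt{\bar ab}\bigr).
\]
Since $n_i\le2(i+1)^2$, this proves~\eqref{eq:W} for $\Lambda=L_x$.

For general $\Lambda$, modify the execution so that all nested solvers halt as soon as a slope greater than $\Lambda$ is observed. In the preceding proofs, $L_x$ was used only to bound the observed slope in the test of $\mathsf P$. In the modified execution, $\mathsf P$ therefore returns or halts whenever $a\ge8\Lambda$. The bound on the cost of a pass in the proof of Theorem~\ref{thm:acc} also covers an unfinished pass. Hence Theorems~\ref{thm:acc} and~\ref{thm:S}, Lemma~\ref{lem:V}, and the last display hold with ``returns or halts'' in place of ``returns'' and $\Lambda$ in place of $L_x$. This replacement does not increase $M$, and~\eqref{eq:W} follows.
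\end{proof}

\subsection{Proof of the main result in Subsection~\ref{sec:pf}}\label{pf:main}
Algorithm~\ref{alg:main} treats the problem and its mirror alike, so we may assume $\mu_y\le\mu_x$. We prove both parts of Theorem~\ref{thm:main} together. Strong monotonicity gives~\eqref{eq:eb} with $\nu=\mu_y$. Accordingly, we set $\nu=\mu_y$ in part~(i) and replace $\nu$ by $\max\{\nu,\mu_y\}$ in part~(ii). Let
\[
m_x=\max\{\mu_x,\nu\},\qquad T^*=1+\cC(m_x,\nu)+|\log(\bar\lambda/L)|.
\]
We study Algorithm~\ref{alg:run} with budget $T$ and without a limit. Steps~1 and~2 use $O(T^*)$ evaluations. Suppose the algorithm does not stop there, and let $\lambda_0$ be the accepted parameter. Then $u\ne u^0$, so the test in step~2 forces $\lambda_0\ge32\mu_y$. Together with $\lambda_0\ge\bar\lambda$, this gives
\begin{equation}\label{eq:l0}
\nu\le\lambda_0\le\max\{\bar\lambda,64L\}.
\end{equation}
During the run, $\hat\mu$ and $\hat L$ are nondecreasing, and $\mu_x\le\hat L\le L_x$. We call the run \emph{safe} up to a given moment if $\hat\mu\le\mu_x$ until then.

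\begin{lemma}\label{lem:outer}
As long as the run is safe, the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item Every call has $\lambda\ge\max\{\nu,\delta\}/6$.
\item For every $s>0$, the number of iterations $k$ with $\lambda\le s$, and the number of calls started in them, are $O(\ell(s))$.
\item Step~9 stops no later than the first $t$ with $4^t\ge1+\mu_x/\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\lambda_k,c^k$ be the values at the start of iteration $k$. Let $J_k$ be the saddle point of $H_{\lambda_k,c^k}$, and set $Y_k=\lambda_k\norm{J_k-c^k}$. Then $J_k$ forms a pair of $H$ with a residual of norm $Y_k$. For any pair $(z,e')$ of $H$, monotonicity gives the standard resolvent bound
\begin{equation}\label{eq:yos}
Y_k\le\norm{e'}+\lambda_k\norm{z-c^k}.
\end{equation}
Since $(u,r)$ is a pair of $H_{\lambda_k,c^k}$ and the run is safe,~\eqref{eq:sm} implies that in steps~4 and~5,
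\begin{equation}\label{eq:track}
\lambda_k\norm{u-J_k}\le\sigma,\qquad|\tau-Y_k|\le\sigma.
\end{equation}
By step~2, iteration $0$ reaches step~6 without a call. Any iteration that reaches step~6 has $\sigma\le\tau_k/32$, $\sigma+\tau_k>\epsilon/2$, and $\lambda_k\norm{c^{k+1}-u}\le\sigma$. Hence
\begin{equation}\label{eq:acc}
\frac\epsilon3<\frac{31}{32}\tau_k\le Y_k\le\frac{33}{32}\tau_k,\qquad\lambda_k\norm{c^{k+1}-J_k}\le\frac{\tau_k}{16}.
\end{equation}

(a) Let $u^*\in U^*$ and $a=\hat\mu+\lambda_k$. At step~6 one has $\ip{r-\lambda_k(u-c^k)}{u-u^*}\ge\hat\mu\norm{x-x^*}^2$, and therefore
\[
2\ip r{u-u^*}\ge\norm{u-u^*}^2_{a,\lambda_k}+\lambda_k\norm{u-c^k}^2-\lambda_k\norm{c^k-u^*}^2.
\]
By the definition of $c^{k+1}$,
\begin{align*}
\lambda_k\norm{c^{k+1}-u^*}^2\le\norm{c^{k+1}-u^*}^2_{a,\lambda_k}&=\norm{u-u^*}_{a,\lambda_k}^2-2\ip r{u-u^*}+\sigma^2/\lambda_k\\
&\le\lambda_k\norm{c^k-u^*}^2-(\tau_k^2-\sigma^2)/\lambda_k.
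\end{align*}
Thus every $c^k$ lies within $R$ of the saddle point nearest to $u^0$. By nonexpansivity of the resolvent, so does every $J_k$. In particular, $Y_k\le\lambda_k\dist(c^k,U^*)\le\lambda_kR$ by~\eqref{eq:yos}. Together with~\eqref{eq:acc}, this gives $\lambda_{k+1}\ge\lambda_k/2>\delta/6$.

Next, suppose $k\ge1$ and $\lambda_k\le\nu/3$. Applying~\eqref{eq:eb} at $J_{k-1}$ and using~\eqref{eq:acc}, we obtain
\[
Y_k\le\lambda_k\bigl(Y_{k-1}/\nu+\norm{c^k-J_{k-1}}\bigr)\le\tfrac{13}{32}\tau_{k-1}.
\]
If step~6 is reached, then $\tau_k\le\frac{13}{31}\tau_{k-1}$ and $\lambda$ is not halved. In view of~\eqref{eq:l0}, this proves~(a).

(b) Let $k\ge1$. By~\eqref{eq:yos} with $z=J_{k-1}$ and~\eqref{eq:acc}, one has $Y_k\le\frac{35}{32}\tau_{k-1}$. So $\tau_k\le2\tau_{k-1}$ whenever $\tau_k$ is defined. Let $k_0\ge1$ be the first index with $\lambda_{k_0}\le s$. Then $\tau_{k_0-1}\le\frac{32}{31}\lambda_{k_0-1}R\le3sR$. From $k_0$ on, part~(a) allows only $O(\ell(s))$ iterations that halve $\lambda$, and each of them at most doubles $\tau_k$. Every other completed iteration at least halves $\tau_k$. Since $\tau_k>\epsilon/3$, there are $O(\ell(s))$ iterations.

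The norm defining $\sigma$ in~\eqref{eq:rst} is at most the Euclidean norm, and it does not increase when $\lambda$ decreases or $\hat\mu$ increases. Step~6 of iteration $k-1$ changes $r$ by a vector of norm at most $\frac{33}{32}\tau_{k-1}$. Hence iteration $k$ starts with $\sigma\le\frac{17}{16}\tau_{k-1}$. By~\eqref{eq:sm} and~\eqref{eq:equiv}, each call divides $\sigma$ by at least three. A call starts only if $33\sigma>\sigma+\tau\ge\max\{Y_k,\epsilon/2\}$. Therefore a completed iteration $k$ makes at most $1+\log_3(38\tau_{k-1}/\tau_k)$ calls, and the last iteration starts at most $1+\log_3(71\tau_{k-1}/\epsilon)$. These logarithms telescope, and~(b) follows.

(c) Let $\sigma,\tau,J_k,Y_k$ be the values when step~5 exits the loop, and let $\bar a=\mu_x+\lambda$. At that moment $\norm{u-J_k}_{\bar a,\lambda}\le\sigma/\sqrt\lambda$ by~\eqref{eq:sm}. Every certificate obtained in step~9 is also a certificate for $(G_t,\bar a,4^t\lambda)$. By~\eqref{eq:boost}, Lemma~\ref{lem:ar} applies to $(G_0,\bar a,\lambda)$. When $4^{-t}\bar a\le\lambda$, it shows that the current pair $(\tilde u,\tilde r)$ of $G_0$ satisfies $\norm{\tilde r}\le\sigma/6$. Since $\lambda\norm{\tilde u-J_k}\le\norm{\tilde r}$, the residual for $H$ satisfies
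\[
\norm{\tilde r-\lambda(\tilde u-c)}\le2\norm{\tilde r}+Y_k\le\tfrac43(\sigma+\tau)\le\epsilon,
\]
where we used~\eqref{eq:track}.
\end{proof}

From now on we number the calls by $j=1,2,\ldots$. Let $\lambda^j,b^j$ be the parameters of call $j$, and set $\cK_j=\cK(\mu_x+\lambda^j,b^j)$. Up to an absolute factor, $\cK_j$ bounds the cost of this call for a method that knows $\mu_x$.

\begin{lemma}\label{lem:ideal}
There is an absolute constant $C_0$ such that, if $T\ge C_0T^*$, the run is safe throughout, terminates, and satisfies $\sum_j\cK_j\le C_0T^*$.
\end{lemma}
\begin{proof}
Consider the calls started while the run is safe, first those in step~4. Let $\mu\ge0$ and $s=\max\{\mu,\nu\}+\delta$. By Lemma~\ref{lem:outer}, $O(\ell(s))$ of them have $\lambda^j\le s$, and each satisfies $\mu+\lambda^j\ge s/12$. Moreover, $O(i+\ell(s))$ of them have $2^is<\lambda^j\le2^{i+1}s$. Summing over $i\ge0$ gives
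\[
\sum_j(\mu+\lambda^j)^{-1/2}\lesssim\frac{\ell(\max\{\mu,\nu\})}{\sqrt{\max\{\mu,\nu\}+\delta}}.
\]
We use this with $\mu=\mu_x$ and with $\mu=0$. By Lemma~\ref{lem:outer}(a) and~(c), step~9 makes $O(\ell(m_x))$ calls, and the sum of their values $(b^j)^{-1/2}$ is $O((\nu+\delta)^{-1/2})$. Every call has $\mu_x+\lambda^j\ge(m_x+\delta)/12$. Combining these facts, we obtain $\sum_j(\cK_j-1)\lesssim\cC(m_x,\nu)$.

It remains to count the calls. Let $\kappa=L/(m_x+\delta)$. By Lemma~\ref{lem:outer} and~\eqref{eq:l0}, their number is of order at most
\[
\ell(\lambda_0)+\ell(m_x)\lesssim|\log(\bar\lambda/L)|+\log(2+\kappa)+\ell(m_x).
\]
One of $L_x,L_y,M$ is at least $L/3$, so $\min\{\kappa,\sqrt\kappa\}\,\ell(\nu)\lesssim\cC(m_x,\nu)$. Hence $\log(2+\kappa)\lesssim T^*$. We also have $\ell(m_x)\lesssim T^*$. This is trivial if $m_x\le\delta$. If $m_x=\mu_x>\delta$, it follows from $L_x\ge\mu_x$ and the first term of~\eqref{eq:C}. If $m_x=\nu>\delta$, it follows from $\kappa\ge1/2$.

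Thus $\sum_j\cK_j\le C_0T^*$ for the calls started while the run is safe. If $T\ge C_0T^*$, then throughout any such call
\[
\sum_{\lambda'\in\mathcal L}\bigl(\hat L/(\mu_x+\lambda')\bigr)^{1/2}\le\sum_j\cK_j\le T,
\]
so $\hat\mu\le\mu_x$. The call therefore preserves safety, and it returns by Theorem~\ref{thm:W} with $\Lambda=L_x$. By induction the run is always safe, and it terminates by Lemma~\ref{lem:outer}.
\end{proof}

The last lemma bounds the extra cost of using $\hat\mu$ in place of $\mu_x$.

\begin{lemma}\label{lem:cost}
If $T\ge C_0T^*$, the calls use $O(\sqrt{TT^*})$ evaluations in total.
\end{lemma}
\begin{proof}
We refer to a run of $\mathsf W$ in Algorithm~\ref{alg:call} as an \emph{attempt}. For an attempt in call $j$, Theorem~\ref{thm:W} applies with $g=\log_4((\mu_x+\lambda^j)/(\hat\mu+\lambda^j))$. If $\lambda^j\ge\mu_x$, then $g\le1/2$ and the call costs $O(\cK_j)$. By Lemma~\ref{lem:ideal}, such calls cost $O(T^*)$ in total.

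In the rest of the proof we consider only calls with $\lambda^j<\mu_x$, and assume there is one. Set
\[
\theta=\sqrt{L_x/\mu_x},\qquad\Gamma=\log_4(12\mu_x/\delta).
\]
Lemma~\ref{lem:outer}(a) gives $g\le\Gamma$ and $m_x+\delta\le12\mu_x$. Hence
\begin{equation}\label{eq:theta}
\theta\le\sqrt2\,\cK_j,\qquad\theta(1+\Gamma)\lesssim T^*,
\end{equation}
where the second bound uses the first term of~\eqref{eq:C}. For each attempt, let $\chi$ and $\chi'$ be the values of $\log_4(L_x/\hat L)$ before and after it. This quantity is nonnegative and nonincreasing along the run. Let $h_j$ be the largest value of $(g-\chi)_+$ over the attempts of call $j$, so that $g\le h_j+\min\{\chi,\Gamma\}$. We apply Theorem~\ref{thm:W} with $\Lambda=4^{-\chi'}L_x\ge\mu_x$. It shows that the limit of any unsuccessful attempt satisfies
\begin{equation}\label{eq:fail}
N\lesssim\cK_j+2^{-\chi'}\theta g^3\lesssim\cK_j+\theta h_j^3+\theta\xi,\qquad\xi:=2^{-\chi'}\min\{\chi,\Gamma\}^3.
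\end{equation}

We first bound the terms $\theta h_j^3$. Fix an integer $m\ge0$ and suppose $I_m=\{j:h_j>m\}$ is nonempty. In the last call of $I_m$, choose an attempt with $g>m+\chi$, and let $\hat\mu,\hat L,\chi$ be the values at its start. Then $\hat\mu\le2\mu_x4^{-m-\chi}$. The same bound holds for $\lambda^j$ for every $j\in I_m$, because earlier values of $\chi$ are no smaller. By step~3 of Algorithm~\ref{alg:call},
\[
T\ge\sum_{j\in I_m}\Bigl(\frac{\hat L}{\hat\mu+\lambda^j}\Bigr)^{1/2}\ge|I_m|\Bigl(\frac{4^{-\chi}L_x}{4\mu_x4^{-m-\chi}}\Bigr)^{1/2}=2^{m-1}\theta|I_m|.
\]
In addition, $\theta|I_m|\lesssim T^*$ by~\eqref{eq:theta} and Lemma~\ref{lem:ideal}. Taking the geometric mean of these two bounds, we obtain
\begin{equation}\label{eq:h}
\theta\sum_jh_j^3\le\sum_{m\ge0}(m+1)^3\theta|I_m|\lesssim\sum_{m\ge0}(m+1)^32^{-m/2}\sqrt{TT^*}\lesssim\sqrt{TT^*}.
\end{equation}

We next bound the terms $\theta\xi$. Call an attempt \emph{exceptional} if $\xi>16$. For the other attempts, $\theta\xi\lesssim\cK_j$. Since $2^{1-\chi}\chi^3\le16$ for all $\chi\ge0$, an exceptional attempt has $\chi'\le\chi-1$. It also has $\chi'\le3\log_2\Gamma$. Thus the first exceptional attempt is followed by at most $3\log_2\Gamma$ others, each with $\xi\le(3\log_2\Gamma)^3$. By~\eqref{eq:theta}, the sum of $\theta\xi$ over these later attempts is at most $\theta(3\log_2\Gamma)^4\lesssim\theta(1+\Gamma)\lesssim T^*$.

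Finally, consider a call whose successful attempt has limit $N$. It uses fewer than $2N$ evaluations, which is $O(\cK_j)$ if $N\le2$. Otherwise the attempts with limits $N/2$ and $N/4$ were unsuccessful. At least one of them is not the first exceptional attempt, and we apply~\eqref{eq:fail} to that one. Summing over the calls, and using Lemma~\ref{lem:ideal},~\eqref{eq:h}, and the preceding paragraph, gives the bound $O(T^*+\sqrt{TT^*})=O(\sqrt{TT^*})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Whatever the budget, any output of Algorithm~\ref{alg:run} is a pair of $H$ with $\norm e\le\epsilon$. Each run with a limit is finite. Indeed, every call makes an evaluation, and a completed iteration $k\ge1$ without calls has $\epsilon/3<\tau_k\le\tau_{k-1}/32$, whether or not the run is safe.

By Lemmas~\ref{lem:ideal} and~\ref{lem:cost}, there is an absolute constant $C_1$ such that, for $T\ge C_0T^*$, the run without a limit stops within $C_1\sqrt{TT^*}$ evaluations. If also $T\ge C_1^2T^*$, it stops within its limit $T$. Since the budgets double and each budget $T$ costs at most $2T$ evaluations, Algorithm~\ref{alg:main} uses $O(T^*)$ evaluations in total.
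\end{proof}

\subsection{Proof of the main result in Subsection~\ref{sec:lower}}\label{pf:lower}
We use the following result~\cite[Corollary~2.5]{podlipnova2026}. Consider unconstrained smooth problems with curvatures $a,b>0$, block constants $L_x'\ge a$, $L_y'\ge b$, $L_{xy}$, and a saddle point at distance $R$ from the initial point. Let $\kappa_x=L_x'/a$, $\kappa_y=L_y'/b$, and $\kappa_{xy}=L_{xy}/\sqrt{ab}$. If $\max\{\kappa_x,\kappa_y,\kappa_{xy}\}\ge4$, then finding a point within distance $\eta\le R/2$ of the saddle point requires, in the worst case,
\begin{equation}\label{eq:lb}
\Omega\Bigl(\bigl(\kappa_x+\kappa_y+\kappa_{xy}\sqrt{\kappa_x\kappa_y}+\kappa_{xy}^2\bigr)^{1/2}\log(R/\eta)\Bigr)
\end{equation}
gradient evaluations.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $p=\delta\norm\cdot^2$ and $q=\delta\norm\cdot^2$, and let $\cX,\cY$ be the whole spaces. As $f$ varies, $H$ ranges over the above class with $a=\mu_x+2\delta$, $b=\mu_y+2\delta$, $L_x'=L_x+2\delta$, and $L_y'=L_y+2\delta$. By strong monotonicity, an $\epsilon$-stationary point lies within $\eta=\epsilon/b\le R/2$ of the saddle point, and $\log(R/\eta)=\ell(\mu_y)$. If $\max\{\kappa_x,\kappa_y,\kappa_{xy}\}\ge4$, then~\eqref{eq:lb} shows that the last two terms of~\eqref{eq:C} are $O(N)$. Otherwise they are $O(\ell(\mu_x))$.

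If $L_x<8(\mu_x+\delta)$, the first term of~\eqref{eq:C} is $O(\ell(\mu_x))$, and the proof is complete. Suppose $L_x\ge8(\mu_x+\delta)$, so that $\kappa_x\ge4$. Apply the method to functions $f(x,y)=f_1(x)-\frac{\mu_y}2\norm y^2$ with $y^0=0$. It then locates, to within $\epsilon/a$, the minimizer of every $a$-strongly convex and $L_x'$-smooth function with initial distance at most $R$. This task is the case $L_{xy}=0$, $L_y'=b=a$ of the cited result, in which any one gradient reveals the optimal $y$. Hence~\eqref{eq:lb} gives $N=\Omega(\sqrt{\kappa_x}\,\ell(\mu_x))$. So the first term of~\eqref{eq:C} is also $O(N)$.
\end{proof}

\end{document}
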